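# The oscillation modulus of the uniform empirical process in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\omega_n(a)$ be the largest absolute value of the uniform empirical process on $[0,1]^d$ over rectangles of volume at most $a$. For $n\to\infty$ and $a\to0$ we determine $\omega_n(a)$ to first order, up to the rounding of a count to an integer, with no restriction on $d$. A single equation gives the answer, and almost sure laws follow for sequences $d_n$ and $a_n\to0$. In the Gaussian and Poisson ranges the classical $\log(1/a)$ becomes $\log(1/a)+2d\log\log(1/a)$; for smaller rectangles three further laws appear. For $\log(1/a)\le d\le na$ we also show that a rule for selecting a rectangle which is stable under resampling reaches only the order $(ad)^{1/2}$, and so misses the modulus by an unbounded factor.

**Keywords:** multivariate empirical process, oscillation modulus, high dimension, scan statistic, almost sure limits, overlap gap.

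## 1. Introduction

Einmahl and Ruymgaart (1987) found the a.s. size of the oscillation modulus of the $d$-variate empirical process in five ranges of the volume bound $a_n$. Related work is due to Stute (1982, 1984), Mason, Shorack and Wellner (1983) and Alexander (1987). In the theorem of Einmahl and Ruymgaart $d$ is fixed, no limit depends on it, and the lower bounds are one-dimensional. In its applications to density estimation and spacings, however, one wants to know what the dimension costs. We answer this question for the uniform distribution and volumes tending to zero, whatever the growth of $d$.

The earlier results for growing $d$ concern orders of magnitude. Vapnik–Chervonenkis theory bounds the modulus by a multiple of $(ad\log(1/a))^{1/2}$ when $na\ge d\log(1/a)$; see Giné and Koltchinskii (2006). Without a volume bound the order is $d^{1/2}$ for $n\ge d$ (Heinrich et al. (2001), Doerr (2014)). Closest to us is work on the largest empty rectangle. Hinrichs et al. (2020) bound its expected volume from below by a multiple of $(\log n+d)/n$, and Litvak and Livshyts (2022) give an upper bound of order $(\log n+d\log\log(n/d))/n$. We know of no published result that determines the number of points in the fullest small rectangle as $d$ grows.

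Section 2 contains the inequalities and Section 3 the main results. Section 4 treats spacings, density estimation and stable selection rules. We do not consider dependent coordinates or volumes bounded away from zero.

Let $X_{ij}$, $i,j\in\mathbb N$, be independent and uniform on $I=[0,1]$. In dimension $d$ we observe $X_i=(X_{i1},\dots,X_{id})$. A rectangle $R\subset I^d$ is a product of closed intervals, and $|R|$ is its volume. Put
$$N_n(R)=\#\{i\le n: X_i\in R\},\qquad S_n(R)=N_n(R)-n|R|,$$
$$W_n^\pm(a)=\sup_{|R|\le a}\pm S_n(R),\qquad W_n=W_n^+\vee W_n^-,\qquad K_n(a)=\max_{|R|\le a}N_n(R).\tag{1.1}$$
The oscillation moduli are $\omega_n=n^{-1/2}W_n$ and $\omega_n^\pm=n^{-1/2}W_n^\pm$. We write $[z]$ for the integer part, and
$$\mu=na,\qquad L=\log(1/a),\qquad G=L+2d\log L.\tag{1.2}$$
Except in Lemma 2.1 we assume $L\ge3$. Clearly $K_n-\mu\le W_n^+\le K_n$ and $W_n^-\le\mu$.

Let $h(x)=x\log x-x+1$, with $h=\infty$ on $(-\infty,0)$, and let $\varphi(k)=\mu h(k/\mu)$. We shall use that $h(1+x)/x^2$ decreases, and that
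$$(k-\mu)^2/(2k)\le\varphi(k)\le(k-\mu)^2/(2\mu),\qquad k\ge\mu.\tag{1.3}$$
Define $\lambda(v)=d/v+d/(v-1)$ for $v>1$ and $\lambda(v)=\infty$ for $v\le1$. For integer $v$ this is the mean of $\log(1/V)$, where $V$ is the volume of the smallest rectangle containing $v$ uniform points. Put
$$H(k)=\int_0^{k\wedge2d}\big(L\wedge\lambda(v)\big)\,dv,\qquad J(k)=\int_0^k\big(L-\lambda(v)\big)^+dv.\tag{1.4}$$
Since $\varphi$ is convex and $H$ is concave and bounded, the equation
$$\varphi(k)=H(k)\tag{1.5}$$
has exactly one root $k^*>\mu$. We set
$$H^*=H(k^*),\qquad y=(k^*\wedge n)-\mu.\tag{1.6}$$
Our main theorem says that $W_n(a)\sim y$, up to rounding.

Some elementary facts will be needed. Let $\lambda(v_0)=L$. Then $d/L\le v_0-1\le2d/L$ and $2d/L\le v_0\le2d$, and $v\lambda(v)$ decreases. With $x=(k\wedge2d)L/d$, integration gives
$$H(k)\le L+d+2d\log x\qquad(x\ge1),\tag{1.7}$$
$$H(k)=L+2d\log x+O\big(d+(dL)^{1/2}\big)\qquad(x\ge3,\ k\ge2).\tag{1.8}$$
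For (1.7) split the integral at $1+d/L$, and for (1.8) at $v_0$. In particular $H(2d)/G\to1$ as $a\to0$, uniformly in $d$. Since $\lambda(2d)\le3/2$,
$$0\le\{k\log(en/k)-J(k)\}-\{\mu+H(k)-\varphi(k)\}\le3k/2,\tag{1.9}$$
with equality on the left for $k\le2d$.

If $\mu<1$ then $\varphi(1)<L$. Hence always $k^*>1$ and $H^*\ge L$. If $k^*<v_0$, then (1.9) gives $k^*\log(en/k^*)=\mu<k^*$. Thus
$$k^*<v_0\quad\text{implies}\quad k^*>n.\tag{1.10}$$

## 2. Fundamental inequalities

We begin with upper bounds. The first uses the device of Einmahl and Ruymgaart (1987) of viewing rectangles as orthants in dimension $2d$.

**Inequality 2.1.** *For a rectangle $Q$ with $|Q|\le b\le\frac12$ and real $\theta$,*
$$E\sup_{R\subset Q}e^{\theta S_n(R)}\le2e^{2d}\exp\big(nb(e^\theta-1-\theta)\big).$$

**Proof.** For $p\le\frac12$ the Binomial$(n,p)$ probabilities are at most twice the Poisson$(np)$ probabilities (see Dümbgen and Wellner (2020)). At the price of a factor 2 we may therefore replace $S_n$ on $Q$ by a centered Poisson process $Z$. Now $Z([s,t])$ is a martingale in each of the $2d$ variables $-s_j,t_j$, for a filtration that does not involve the other variables. As in Cairoli (1970), apply Doob's $L^q$ inequality $2d$ times to $\exp(\theta Z/q)$. This gives
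$$E\sup_{R\subset Q}e^{\theta Z(R)}\le(q/(q-1))^{2dq}\,Ee^{\theta Z(Q)}.$$
Let $q\to\infty$. □

The next lemma is an outer version of the approximation in Litvak and Livshyts (2022, Proposition 3.2).

**Lemma 2.1.** *Let $a,\epsilon\in(0,1]$. There is a family of at most $a^{-1}e^d(1+L/\epsilon)^{2d}$ rectangles of volume at most $e^{2\epsilon}a$, such that every rectangle of volume at most $a$ lies in one of them.*

**Proof.** Enlarge the given rectangle to have sides $e^{-x_j}$ with $\sum x_j=L$. Round each $x_j$ down to a multiple $x_j'$ of $\delta=\epsilon/d$. There are at most $(e(1+L/\epsilon))^d$ outcomes. Enlarge side $j$ within $I$ to length $l_j=e^{-x_j'}$, round its left endpoint down to a multiple of $\delta l_j$, and give it length $(1+\delta)l_j$, truncating at 1. The endpoint has at most $1+(e^{x_j'}-1)/\delta\le e^{x_j'}(1+x_j'/\delta)$ values. By the arithmetic-geometric mean inequality the product of these numbers is at most $e^L(1+L/\epsilon)^d$. □

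**Inequality 2.2.** *Let $\epsilon\in(0,1]$, $e^{2\epsilon}a\le\frac12$ and $\nu=e^{2\epsilon}\mu$. For $z\ge0$ and either sign,*
$$P\Big(\max_{m\le n}W_m^\pm(a)\ge z\Big)\le2a^{-1}e^{3d}(1+L/\epsilon)^{2d}\exp\big(-\nu h(1\pm z/\nu)\big).\tag{2.1}$$

**Proof.** For $\theta>0$, $\exp(\theta W_m^\pm(a))$ is a submartingale in $m$. Use Doob's inequality, Lemma 2.1 and Inequality 2.1, and optimize over $\theta$. □

For fixed $\epsilon$ and $a\to0$, the factor in front of the exponential in (2.1) is $\exp((1+o(1))G)$, uniformly in $d$. It can be too large when the rectangles hold few points, and then we count subsets of the sample instead.

Let $V$ be the volume of the smallest rectangle containing $k\ge2$ points. The range of $k$ uniform points of $I$ has density $k(k-1)u^{k-2}(1-u)$, so
$$\int_{(I^d)^k}V^{v-k}=\Big(\frac{k(k-1)}{v(v-1)}\Big)^d=\exp\int_v^k\lambda,\qquad v>1.\tag{2.2}$$
Consequently, under the density proportional to $V^{v-k}$,
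$$\log(1/V)\ \text{ is distributed as }\ \Gamma/v+\Gamma'/(v-1),\tag{2.3}$$
where $\Gamma,\Gamma'$ are independent Gamma$(d,1)$ variables. Markov's inequality and (2.2) with $v=v_0\wedge k$ give the following.

**Inequality 2.3.** *For integers $k\ge2$ we have $P(K_n(a)\ge k)\le(en/k)^ke^{-J(k)}$.*

We turn to lower bounds. In both of them we plant an exceptional rectangle, show that a second one must then exist, and undo the planting.

**Inequality 2.4.** *Let $R_1,\dots,R_M$ have volume $a$ and pairwise intersections of volume at most $\rho a$. Fix a sign, numbers $0\le z\le z'$ and an integer $r\ge0$. Put $\Sigma=\max_i\pm S_n(R_i)$ and $p=P(z\le\pm S_n(R_1)\le z')$. Then*
$$P(\Sigma\ge z)\ge Mp\Big\{P(\Sigma<z-r)-P(\mp S_n(R_1)>z')-M\Big(\frac{2ez'\rho}{r+1}\Big)^{r+1}\Big\}.\tag{2.4}$$

**Proof.** Assume $p>0$. Let $B_i=\{z\le\pm S_n(R_i)\le z'\}$, and let $A_i$ be the part of $B_i$ on which $\pm S_n(R_j)<z$ for all $j\ne i$. The $A_i$ are disjoint subsets of $\{\Sigma\ge z\}$. It thus suffices to bound $P(A_i\mid B_i)$ from below by the expression in braces.

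Draw $N'$, independently of the sample, from the law of $N_n(R_i)$ given $B_i$. Move randomly chosen points into or out of $R_i$, to uniform positions, until $R_i$ holds $N'$ points. The new sample has the conditional law given $B_i$.

Suppose that the old sample has $\Sigma<z-r$ and $\mp S_n(R_i)\le z'$. Then at most $2z'$ points are inserted in $R_i$ (sign $+$) or deleted from it (sign $-$). The new sample lies in $A_i$ unless some other $R_j$ contains $r+1$ of these points. Given their number, these points are independent and uniform on $R_i$, and a union bound gives the last term of (2.4). □

**Lemma 2.2.** *For $\eta\in(0,1)$ and $D>0$ there are rectangles as in Inequality 2.4, with $\rho=e^{-D}$ and*
$$\log M\ge(1-\eta)L-1+(2d-1)\log^+\big(\eta L/(4D)\big).$$

**Proof.** Cut $I^d$ into $m=[e^{(1-\eta)L}]$ equal slabs and rescale each to $I^d$. Put $L_1=L-\log m\ge\eta L$. For $z\in[0,\infty)^{2d}$ with $\sum z_i=L_1$, the rectangle
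$$R(z)=\prod_{j\le d}\big[e^{-z_j}(1-e^{-z_{d+j}}),\,e^{-z_j}\big]$$
has volume $e^{-L_1}$. Comparing endpoints in each coordinate shows that
$$|R(z)\cap R(z')|\le\exp\Big(-\sum z_i\vee z_i'\Big)=\exp\big(-L_1-\tfrac12\|z-z'\|_1\big).$$
The first $2d-1$ coordinates of $z$ range over a solid simplex. By comparison of volumes, a maximal $2D$-separated subset of it has at least $(L_1/(4D))^{2d-1}$ elements. Use this subset in every slab. □

The second lower bound adapts the posterior resampling proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022), which builds on Achlioptas and Coja-Oghlan (2008).

**Inequality 2.5.** *Let $Y=(Y_1,\dots,Y_k)$ have a symmetric density $f$ on $(I^d)^k$, with $l$-point marginals $f_l$. For an integer $0\le r<k$, $\theta\in(0,1]$ and $\zeta>0$,*
$$P(K_n(a)<k-r)\le P(V(Y)>a)+\zeta+\zeta^{-\theta}2^k\max_{r<l\le k}\Big(\frac kn\Big)^{\theta l}\int f_l^{1+\theta}.\tag{2.5}$$

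**Proof.** Take $Y$ independent of the sample. Place $Y$ on a uniformly chosen $k$-subset $A$ of $\{1,\dots,n+k\}$, and $X_1,\dots,X_n$ on the other places. The resulting vector $\Xi$ has density
$$Z=\binom{n+k}{k}^{-1}\sum_{\#B=k}f(\Xi_B).$$
Given $\Xi$, let $A'$ be an independent draw from the conditional law of $A$. Then $\Xi_{A'}$ has density $f$. If $V(\Xi_{A'})\le a$ and $\#(A\cap A')\le r$, then $K_n(a)\ge k-r$.

Let $Z'$ be the part of $Z$ coming from the sets $B$ with $\#(A\cap B)>r$. Since $Z$ is the density of $\Xi$, we have $P(Z<\zeta)\le\zeta$. Therefore
$$P(\#(A\cap A')>r)=E(Z'/Z)\le\zeta+E(Z'/\zeta)^\theta.$$
A uniform $k$-subset contains $l$ given places with probability at most $(k/n)^l$. Hence
$$E(Z'\mid A,Y)\le\sum_{C\subset A,\ \#C>r}(k/n)^{\#C}f_{\#C}(\Xi_C).$$
Concavity and subadditivity of $u\mapsto u^\theta$ complete the proof. □

## 3. The oscillation modulus in arbitrary dimension

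**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there are $a_0,c_0>0$ and $n_0$, depending only on $\epsilon$, such that for all $n\ge n_0$, $d\ge1$ and $a\le a_0$,*
$$P\Big(K_n(a)\ge[\mu+(1-\epsilon)y]\ \text{ and }\ \max_{m\le n}W_m(a)\le(1+\epsilon)y\Big)\ge1-e^{-c_0H^*}\ge1-a^{c_0}.$$
*On this event,*
$$[\mu+(1-\epsilon)y]-\mu\le n^{1/2}\omega_n^+(a)\le n^{1/2}\omega_n(a)\le(1+\epsilon)y.\tag{3.1}$$

**Proof.** We may take $\epsilon\le1/10$ and prove the lower bound with $6\epsilon$ in place of $\epsilon$. Constants depend only on $\epsilon$, and $L$ and $n$ are as large as needed. For a fixed $B>1$,
$$k^*\le B\mu\quad\text{implies}\quad k^*>2d\ \text{ and }\ H^*=H(2d).\tag{3.2}$$
Indeed, $k^*\le B\mu$ gives $H^*\le k^*\log B$. On the other hand $k^*\le2d$ would give $H^*\ge k^*H(2d)/(2d)\ge\frac12k^*\log L$, by concavity.

*Upper bound.* This is trivial if $k^*>n$, so let $k^*\le n$. Then $k^*\ge v_0$ by (1.10), and $v\lambda(v)\le v_0L\le H^*$ for $v\ge k^*$. Together with the convexity of $\varphi$ this gives, for $s>0$,
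$$\varphi(\mu+(1+s)y)\ge(1+s)H^*,\qquad H(\mu+(1+s)y)\le(1+\log(1+s))H^*.\tag{3.3}$$

Let $B$ be a large constant. If $k^*\le B\mu$, apply (2.1) with $\epsilon/8$ and $z=(1+\epsilon)y$. For both signs,
$$\nu h(1\pm z/\nu)\ge e^{-\epsilon/4}\varphi(\mu+z)\ge(1+\epsilon/2)H^*.$$
By (3.2) the factor in front is at most $\exp((1+\epsilon/4)H^*)$, and we are done.

If $k^*>B\mu$, then $k^*\le H^*/(\log B-1)$ and $k_1=\mu+(1+\epsilon/2)y\le(1+\epsilon)y$. The function $\Psi(k)=\varphi(k)-H(k)-\mu-3k/2$ is convex and negative at $k^*$. By (3.3), $\Psi(k_1)\ge cH^*$ when $B$ is large, so $\Psi\ge cH^*$ on $[k_1,\infty)$. Inequality 2.3 and (1.9) give $P(K_n(a)\ge k_1)\le e^{-cH^*}$. Finally $W_m^+\le K_n$ and $W_m^-\le\mu\le y$ for $m\le n$.

*Lower bound when $k^*L>C_1d$.* Here $C_1$ is a large constant. Put $\eta=\epsilon/40$ and $x=(k^*\wedge2d)L/d$, so that $C_1\le x\le2L$ and $d\le k^*L/x$. By (1.7),
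$$H^*\le\bar H:=L+d(1+2\log x)\le L+k^*L/4.$$
If $k^*>\eta n$, then $H^*=\varphi(k^*)\ge k^*L/2$ and so $k^*\le4$, which is impossible for large $n$. Thus $k^*\le\eta n$. By (1.3), either $y\ge k^*/2$, or $y<\mu$ and $H^*\le y^2/k^*\le y$. In both cases
$$y\ge\tfrac12(k^*)^{1/2},\qquad H^*/y\le1\vee(2H^*/k^*).\tag{3.4}$$

Apply Lemma 2.2 with $D=\log(2e/\epsilon)+2H^*/(\epsilon y)$. We claim that $\log M\ge(1-3\eta)\bar H$. This is clear if $d(1+2\log x)\le\eta L$. Otherwise $H^*\le Cd\log x$, and (3.4) gives $D\le CL(\log x)/x$, with $C$ independent of $C_1$. For large $C_1$ it follows that $\log(\eta L/(4D))\ge(1-\eta)(\frac12+\log x)$. Since $\log x\le\log2L$, the claim holds again. Discarding rectangles if necessary, we may assume that
$$(1-3\eta)H^*\le\log M\le H^*.$$

Take $z=[\mu+(1-\epsilon)y]-\mu$, $z'=(1-\epsilon/2)y$ and $r=[\epsilon y]$. If $z\le0$, then $\mu\le y<2$, and the assertion follows from $K_n\ge1$. So let $z>0$. Stirling's formula (Ash (1965, Lemma 4.7.1)) and $h(1+u)\le u^2$ give
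$$P(N_n(R_1)=j)\ge(8j)^{-1/2}\exp\Big(-\varphi(j)-\frac{(j-\mu)^2}{n-\mu}\Big),\qquad0<j<n.\tag{3.5}$$
The interval $[\mu+z,\mu+z']$ contains at least $\epsilon y/2$ integers $j$. For each of them $\varphi(j)\le(1-\epsilon/2)H^*$, and $(j-\mu)^2/(n-\mu)\le4\eta H^*$ by (1.3). With (3.4) this yields $Mp\ge e^{\epsilon H^*/4}$.

In (2.4), with sign $+$, the second term in braces is at most $e^{-H^*/4}$ by Chernoff's bound. The third is at most $e^{-H^*}$ by the choice of $D$. Hence, except with probability $3e^{-\epsilon H^*/4}$,
$$K_n(a)\ge[\mu+(1-\epsilon)y]-[\epsilon y]\ge[\mu+(1-3\epsilon)y].$$
For the last step consider $\epsilon y<1$ and $\epsilon y\ge1$ separately.

*Lower bound when $k^*L\le C_1d$.* Now $H^*\le C_1d$ and $k^*\le2d$, so $k^*>2\mu$ by (3.2). Put $k=[(1-\epsilon)(k^*\wedge n)]$ and $r=[\epsilon(k^*\wedge n)]$. Then $k-r\ge[\mu+(1-6\epsilon)y]$. It suffices to prove $P(K_n(a)<k-r)\le e^{-cd}$, and we may assume $k\ge2$.

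If $v_0\ge(1-\epsilon/2)k^*$, then $\lambda(k)\ge v_0L/k\ge(1+\epsilon/2)L$. By (2.3) with $v=k$, the points $X_1,\dots,X_k$ themselves lie in a rectangle of volume $a$, except with probability $e^{-cd}$.

Suppose then that $v_0<(1-\epsilon/2)k^*$. For $u>v_0$,
$$\Big(\frac{J(u)}u\Big)'=u^{-2}\Big(v_0L-u\lambda(u)+\int_{v_0}^u\lambda\Big)\ge2du^{-2}\log(u/v_0).$$
Integration over $[(1-\epsilon/4)k^*,k^*]$ gives
$$J(k^*)/k^*-J(k)/k\ge\epsilon^2d/(8k^*)\ge3\gamma L,\qquad\gamma:=\epsilon^2/(24C_1).$$
By (1.9), $J(k^*)/k^*\le\log(en/k^*)$. Hence $k^*\le n$ and
$$J(k)/k\le\log(n/k)-2\gamma L.\tag{3.6}$$

Let $\lambda(v_1)=(1+\gamma)L$ and $v=v_1\wedge k$. We apply (2.5) with $f$ proportional to $V^{v-k}$. By (2.3), $P(V(Y)>a)\le e^{-cd}$. By (2.2), (2.3) and (3.6),
$$\int f\log f=\int_v^k\big(\lambda(v)-\lambda(u)\big)du\le J(k)+\gamma kL\le k\big(\log(n/k)-\gamma L\big).\tag{3.7}$$
The entropy per point of an exchangeable vector decreases with its length (Han (1978)). Thus $\int f_l\log f_l\le(l/k)\int f\log f$.

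The density $f$ is a product, over the $d$ coordinates, of one density $g$ on $I^k$. If $v<k$, then $v-1\ge d/(2L)\ge k/(2C_1)$. So $\theta_0=1/(4C_1)$ always satisfies $\theta_0(k-v)\le(v-1)/2$, and (2.2) with $d=1$ gives $\int g^{1+\theta_0}\le4$. By Jensen's inequality the marginals satisfy $\int g_l^{1+\theta_0}\le4$ and $\int g_l^{1-\theta_0}\le1$. Taylor expansion therefore gives
$$\log\int g_l^{1+\theta}\le\theta\int g_l\log g_l+C_2\theta^2,\qquad0\le\theta\le\theta_0/2.$$
Combining this with (3.7), we obtain
$$(k/n)^{\theta l}\int f_l^{1+\theta}\le\exp(-\theta\gamma lL+C_2\theta^2d).$$
For $l>r$ we have $lL\ge\epsilon v_0L\ge2\epsilon d$. Choose $\theta=(\theta_0/2)\wedge(\epsilon\gamma/C_2)$ and $\zeta=e^{-\epsilon\gamma d/2}$. Since $2^k\le\exp(C_1d/L)$, the right side of (2.5) is at most $e^{-cd}$. □

In the next two theorems $d=d_n$ and $a=a_n\to0$ are arbitrary sequences; no monotonicity is required. The index $n$ is suppressed in $\mu$, $L$, $G$ and $y$.

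**Theorem 3.2.** *If $G/\log\log n\to\infty$, then for every $\epsilon\in(0,1)$, almost surely, (3.1) holds for all large $n$. Moreover, the following hold a.s., for $\omega_n=\omega_n(a_n)$ and also for $\omega_n^+(a_n)$.*

(a) *If $G/\log\log n\to c\in[0,\infty)$, then*
$$\limsup\frac{\omega_n}{(a_n\log\log n)^{1/2}}=(2(1+c))^{1/2}.$$

(b) *If $G/\log\log n\to\infty$ and $\mu/G\to\infty$, then*
$$\omega_n\sim\big(2a_n(\log(1/a_n)+2d_n\log\log(1/a_n))\big)^{1/2}.$$

(c) *If $\mu/G\to c\in(0,\infty)$, then $n^{1/2}\omega_n/G\to c(\beta_c^+-1)$, where $\beta_c^+>1$ and $h(\beta_c^+)=1/c$.*

(d) *If $w=\log(G/\mu)\to\infty$ and $w/L\to0$, then*
$$n^{1/2}\omega_n\sim\frac{L+2d_n\log(L/w)}{w}.$$

(e) *If $L^{-1}\log^+(n/G)\to\tau\in[0,1)$ and $d_n/L\to\infty$, then*
$$n^{1/2}\omega_n\sim n\wedge(2t_\tau d_n/L),$$
*where $t_\tau\ge1$ solves $t-1-\log t=\tau t$.*

(f) *If $L^{-1}\log n\to\tau\in[0,1)$ and $d_n/L\to\sigma\in[0,\infty)$, let $\kappa\ge1$ be the largest root of*
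$$\int_1^\kappa\Big(1-\frac\sigma v-\frac\sigma{v-1}\Big)^+dv=\tau\kappa.$$
*Then $n^{1/2}\omega_n\to[\kappa]$ if $\kappa\notin\mathbb N$. If $\kappa\in\mathbb N$, all limit points lie in $\{\kappa-1,\kappa\}$.*

Every pair of sequences satisfies the conditions of one of these cases along a subsequence. For fixed $d$, cases (a)–(d) and (f) give the limits of Einmahl and Ruymgaart (1987) for the uniform distribution, apart from their treatment of integer $\kappa$. Case (e) has no counterpart in fixed dimension.

**Proof.** We first make two observations. For small $a$,
$$H^*\ge(L+d)\wedge n,\qquad H^*\ge\tfrac12(G\wedge\log n).\tag{3.8}$$
If $k^*<v_0$, this follows from $H^*=k^*L\ge n$. Otherwise $H^*\ge v_0L\ge L+d$. In that case either $\mu\ge2d$ and $H^*=H(2d)$, or $\log n\le L+d$.

Next, given $\epsilon$ there is a $\delta>0$ such that changing $n$ and $a$ by factors in $[e^{-\delta},e^\delta]$ increases $y$ at most by a factor $1+\epsilon$. This is clear if $k^*>n$. Otherwise it follows from (3.3), because for fixed $z$ both $\varphi(\mu+z)$ and $H(\mu+z)$ change by factors $1+O(\delta)$.

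Now assume $G/\log\log n\to\infty$. By (3.8), Theorem 3.1 and the Borel–Cantelli lemma take care of the indices with $L+d_n>n$. Group the other indices into cells according to the values of
$$j=[\delta^{-1}\log n],\qquad i=[L/\delta],\qquad d=d_n.$$
Let $n'\le n''$ and $a'\le a''$ be the extreme values of $n$ and $a_n$ in a cell, and let $\mu',y'$ belong to $(n',a')$. Theorem 3.1 at $(n'',a'')$ gives the upper bound throughout the cell, with a multiple of $\epsilon$ in place of $\epsilon$.

For the lower bound we use Theorem 3.1 at $(n',a')$. If $y'\ge\mu'$, it is enough to note that $K_n(a_n)\ge K_{n'}(a')$ and that $\mu-\mu'\le\epsilon y'$ for small $\delta$. If $y'<\mu'$, then at $(n',a')$ we have $H^*=H(2d)$ and $y'^2\ge2\mu'H^*$, by (3.2) and (1.3). In particular $y'\to\infty$, so rounding is immaterial. Apply (2.1) to the at most $2\delta n'$ observations after the $n'$th. For small $\delta$ they lower $W^+(a')$ by at most $\epsilon y'$ throughout the cell, except with probability $e^{-H^*}$.

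By (3.8), the exceptional probability of a cell is at most $j^{-2}e^{-c'(i\delta+d)}$ for large $j$, with $c'>0$. This is summable over $(j,i,d)$, which proves the first assertion.

In (c)–(f) we have $n=O(Ge^L)$, so $G/\log\log n\to\infty$ there too. For (b)–(f) it remains to solve (1.5). In (b) and (c), $H^*=H(2d)\sim G$, and the result is immediate.

In (d) put $G'=L+2d\log(L/w)$ and $k=tG'/w$, with $t>0$ fixed. Since $1\le G/G'\le1+\log w$, we have $\log(k/\mu)\sim w$ and $\varphi(k)\sim tG'$. In (1.8), $0\le\log x-\log(L/w)\le\log(tG'/d)$ for large $n$, and $G'/d\to\infty$. Hence $H(k)\sim G'$. It follows that $k^*\sim G'/w$, $\mu=o(k^*)$ and $k^*=o(n)$.

In (e) and (f) we use (1.9), whose error term vanishes in (e) and is $o(L)$ in (f). In (e) take $k=2td/L$. Then $\mu=o(k)$ and $L^{-1}\log^+(en/k)\to\tau$. Moreover $J(k)/(kL)$ tends to $(t-1-\log t)/t$ for $t\ge1$, and this function increases strictly from 0 to 1. In (f) take $k$ fixed. Then $\mu\to0$, and $J(k)/L$ tends to the integral in the statement, taken up to $k$. These limits locate $k^*\wedge n$; when $\tau=0$, the lower estimate is $k^*\ge v_0\wedge n$, from (1.10). In (f), finally, $W_n$ differs from the integer $K_n$ by at most $\mu$.

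For the upper bound in (a), use the same cells. There are $O((\log j)^2)$ of them for each $j$. Apply (2.1) at $(n'',a'')$ with $z^2=2(1+\epsilon)(1+c)\nu\log\log n''$. Since $z/\nu\to0$, the bound is at most $j^{-1-\epsilon/2}$ for large $j$, which suffices.

For the lower bound in (a), let $n_j=b^j$ with $b$ a large integer. Consider the $m=n_j-n_{j-1}$ observations of the $j$th block, with $a=a_{n_j}$ and $d=d_{n_j}$. Put $s^2=2(1+c)ma\log\log n_j$. Use Lemma 2.2 and (2.4) with
$$z=(1-\epsilon)s,\quad z'=(1-\epsilon/2)s,\quad r=[\epsilon s],\quad D=1+\log(2e/\epsilon).$$
Letting $\eta\to0$ slowly, we can arrange $\log M=(c+o(1))\log\log n_j$. Then (3.5) gives $Mp\ge1/j$ for large $j$, and the last two terms in (2.4) tend to 0. Hence $P(\Sigma\ge z-r)\ge1/(4j)$. The blocks are independent, so these events occur infinitely often. By (2.1), the first $n_{j-1}$ observations eventually contribute at most $Cb^{-1/2}s$, with $C$ absolute. Let $b\to\infty$ and $\epsilon\to0$. □

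**Theorem 3.3.** *In cases* (a) *and* (b), *$\omega_n^-(a_n)$ obeys the same a.s. laws as $\omega_n(a_n)$. In case* (c), *$n^{1/2}\omega_n^-(a_n)/G\to c(1-\beta_c^-)$ a.s., where $\beta_c^-\in[0,1)$ and $h(\beta_c^-)=1\wedge c^{-1}$. If $\mu/G\to0$, then $n^{1/2}\omega_n^-(a_n)/\mu\to1$ in probability.*

**Proof.** The proof of (a) works for either sign. In (b) and (c) define $s\in(0,\mu]$ by $\varphi(\mu-s)=G\wedge\mu$. Then $s\ge G\wedge\mu$ and $s^2/(2\mu)\le G\wedge\mu\le s^2/\mu$. The bound $W_n^-\le(1+\epsilon)s$ is trivial if $s=\mu$, and otherwise it follows from (2.1).

For the lower bound use (2.4) with sign $-$, with $z,z',r$ given in terms of $s$ as in the last display, and with $D=\log(2e/\epsilon)+2G/(\epsilon s)$. This $D$ is bounded, so Lemma 2.2 allows $(1-\epsilon/8)G\le\log M\le G$. Then (3.5) gives $Mp\ge e^{\epsilon G/4}$. All exceptional probabilities are at most $e^{-c'G}$, and the argument with cells applies. The effect of the new observations is now controlled by (2.1) with sign $+$.

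Finally, $W_n^-(a)/(na)\le1$, and averaging over subsamples shows that its mean is nonincreasing in $n$. If $\mu/G\to0$, compare with the larger sample size $[G/a]$, for which we have just shown that the mean tends to 1. □

## 4. Applications

### 4.1. Multivariate spacings

Let $m_{n,k}$ be the least volume of a rectangle containing at least $k$ observations. Let $M_{n,k}$ be the supremum of the volumes of rectangles containing at most $k$. For fixed $d$ see Deheuvels et al. (1988). For arbitrary $d_n$, suppose that $k/n\to0$ and
$$\frac{k}{\log(n/k)+2d_n\log\log(n/k)}\to c\in(0,\infty).$$
Then $nm_{n,k}/k$ and $nM_{n,k}/k$ converge in probability to the smaller and the larger root of $\alpha-1-\log\alpha=1/c$. To see this, take $a=\alpha k/n$ in case (c), and note that the lower bounds came from rectangles of volume exactly $a$.

Likewise, let $k\ge2$ be fixed and $d_n/\log n\to\delta<\infty$. By case (f), $\log(1/m_{n,k})/\log n$ converges a.s. to the root $c$ of
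$$\int_1^k\big(c-\delta/v-\delta/(v-1)\big)^+dv=k.$$

### 4.2. Density estimation

An estimator built on data-dependent rectangular cells calls for uniform control of $N_n(R)/(n|R|)$. For uniform data, $a_n\to0$ and arbitrary $d_n$,
$$\sup_{|R|\ge a_n}\Big|\frac{N_n(R)}{n|R|}-1\Big|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\frac{na_n}{\log(1/a_n)+d_n\log\log(1/a_n)}\to\infty.$$
For sufficiency, cut $R$ into pieces with volumes in $[a_n,2a_n]$ and use Theorem 3.1. Conversely, if $\mu/G$ is bounded along a subsequence, then (3.2) and (1.3) keep $y/\mu$ away from 0 there. Theorem 3.1 then keeps $K_n/\mu$ away from 1. Rounding does no harm, since $y\to\infty$ when $\mu>\frac12$, and $K_n\ge2\mu$ otherwise.

### 4.3. Stable selection of a rectangle

Bump hunting (Friedman and Fisher (1999)) searches for a rectangle with exceptional content. We show that stable searches cannot find the rectangles responsible for the term $2d\log L$.

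Let $R\vee R'$ be the smallest rectangle containing $R$ and $R'$. One checks coordinatewise that
$$|R\cap R'|\,|R\vee R'|\le|R|\,|R'|,\qquad|R\vee R''|\,|R'|\le|R\vee R'|\,|R'\vee R''|.\tag{4.1}$$
So $\varrho(R,R')=\log(|R\vee R'|/a)$ is a metric on the rectangles of volume $a$, and $\varrho\le L$.

Partition the indices $1,\dots,n$ into $T$ blocks. A rule $\mathcal A$ is a measurable map from samples to rectangles of volume $a$. Call it *$(\Delta,q)$-stable* if, for each block, resampling that block moves $\mathcal A$ by more than $\Delta$ with probability at most $q$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $3\le L\le d$, $\Delta\ge1$ and $\Lambda=d\log(1+\Delta)$, every $(\Delta,q)$-stable rule satisfies*
$$P\Big(|S_n(\mathcal A)|\ge C\big((\mu\Lambda)^{1/2}+\Lambda\big)\Big)\le8Tq^{1/2}\vee2e^{-d/(4T+2)}.\tag{4.2}$$

Suppose that $a\to0$, $L\le d\le\mu$, $\Delta$ is bounded, $T=o(d)$ and $q=o(T^{-2})$. Then the rule reaches only $O((\mu d)^{1/2})$, whereas $W_n(a)$ is at least of order $(\mu d\log L)^{1/2}$ by Theorem 3.1 and (1.3). The triangle inequality alone would confine the rule to a ball of radius $T\Delta$, which is no restriction when $T\ge L$. The theorem concerns stability, not running time.

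The proof is an overlap gap argument in the sense of Gamarnik and Sudan (2017). Forbidden trees of solutions were used by Huang and Sellke (2025a), and the last step plays the part of the correlation inequality in Huang and Sellke (2025b).

**Proof.** We may assume $T\le d$, since otherwise the bound exceeds 1. All constants are absolute.

*Step 1: covering a ball.* We claim that for $D\ge1$ there are at most $\exp(C_3d\log(1+D))$ rectangles of volume at most $e^2a$, such that each $R'$ with $\varrho(R,R')\le D$ lies in one of them. We may assume $D\le L\le d$.

If side $j$ of $R$ has length $l_j$, write its two extensions in $R\vee R'$ as $l_j(e^{x_j}-1)$ and $l_j(e^{x_j'}-1)$. Then $\sum(x_j+x_j')\le2D$. Rounding these numbers up to multiples of $1/d$, and intersecting with $I^d$, gives at most $(e(D+2))^{2d}$ rectangles of volume at most $ae^{D+2}$. Apply Lemma 2.1 with $\epsilon=1$ inside each of them.

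*Step 2: a tree inside a path.* Resample the $T$ blocks one after another, and then do so again. This gives samples $X^0,\dots,X^{2T}$ and rectangles $R_i=\mathcal A(X^i)$. The first half $X^0,\dots,X^T$ is independent of $R_{2T}$, and the second half $X^T,\dots,X^{2T}$ is independent of $R_0$. Let $\mathcal S$ be the set of samples for which the event in (4.2) occurs. Let $\mathcal B$ be the event that all $X^i\in\mathcal S$ and all $\varrho(R_{i-1},R_i)\le\Delta$. We shall prove that
$$P(\mathcal B)\le e^{-d}.\tag{4.3}$$

Assume that $\mathcal B$ occurs, and put $D_j=8^j\Delta$. Let $r$ be the largest $j\ge1$ such that the rectangles of one half have diameter at least $D_j$, and let $r=0$ if there is none. All $R_i$ lie within $2D_{r+1}$ of both $R_0$ and $R_{2T}$.

A *$j$-run* is a string of consecutive $R_i$, read forwards or backwards, that stops on first reaching distance $D_j$ or more from its start. It stays within $D_j+\Delta$ of its start. For $j\ge1$ it contains two $(j-1)$-runs, one starting at each of its ends. A term of one and a term of the other are at distance between $D_j-4D_{j-1}=D_j/2$ and $3D_j$.

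Iterate this from an $r$-run and keep the starts of the 0-runs; for $r=0$ keep any one term. We obtain $2^r$ rectangles $R_{i(u)}$ from one half, indexed by the leaves $u$ of a binary tree. Leaves that split at height $j$ are at distance between $D_j/2$ and $3D_j$.

*Step 3: a union bound.* Fix $r$ and the half, and condition on the end rectangle that is independent of this half. Going through the leaves in order, enclose $R_{i(u)}$ in a rectangle $Q_u$ from Step 1. For the first leaf use the ball of radius $2D_{r+1}$ about the end rectangle. There are $2^{r-j}$ leaves that split from their predecessor $u'$ at height $j$. For these use the ball of radius $3D_j+2$ about a fixed subrectangle of $Q_{u'}$ of volume $a$.

Since $\sum j2^{-j}<\infty$ and $T\le d$, there are at most $\exp(C_42^r\Lambda)$ configurations $(i(u),Q_u)_u$. By (4.1) we need only consider those in which leaves splitting at height $j$ satisfy
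$$\max\big(|Q_u\cap Q_{u'}|,\ |Q_u|\,|Q_{u'}|\big)\le e^4a\exp(-8^j/2).\tag{4.4}$$

Fix such a configuration. With $S_n^i$ the process of the sample $X^i$, put
$$F=\sum_u\sup_{R\subset Q_u}|S_n^{i(u)}(R)|.$$
For $0<\theta\le\frac12$, Inequality 2.1 gives $EF\le C_52^r(\theta\mu+d/\theta)$.

Let $\xi$ be the number of leaves $u$ for which the first observation of $X^{i(u)}$ lies in $Q_u$. The versions of this observation at two times are equal or independent, so (4.4) bounds the probability that two given leaves are both counted. If the greatest splitting height among the counted leaves is $j$, then $\xi\le2^j$. Hence
$$E\,\xi^2e^\xi\le e^32^ra+\sum_{j\ge1}4^je^{2^j}\,2^{r+j}e^4a\exp(-8^j/2)\le C_62^ra.$$

The histories of the $n$ observations are independent. Replacing one of them by a copy changes $F$ by at most $\xi+\xi'$, where $\xi'$ is a copy of $\xi$. By Jensen's inequality, each martingale difference of $F$ has conditional moment generating function at most $1+2\theta^2E\xi^2e^\xi$ at $\theta$. Thus
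$$Ee^{\theta(F-EF)}\le\exp(2C_6\theta^22^r\mu).$$
Take $\theta=\frac12\wedge(\Lambda/\mu)^{1/2}$. For large $C$ we obtain
$$P\Big(F\ge C2^r\big((\mu\Lambda)^{1/2}+\Lambda\big)\Big)\le\exp\big(-(C_4+5)2^r\Lambda\big).$$
On $\mathcal B$ this event occurs for some half, some $r$ and some configuration. Summation gives (4.3).

*Step 4: change of measure.* Let $p=P(\mathcal S)$ and suppose that $p>8Tq^{1/2}$. Under a new law $\tilde P$, draw $X^0$ conditionally on $\mathcal S$, and resample each block conditionally on the other blocks and on $\mathcal S$. Every $X^i$ then has the conditional law given $\mathcal S$.

Let $\pi_i$ be the conditional probability of $\mathcal S$ given the blocks kept at step $i$. Under $\tilde P$ these blocks have density $\pi_i/p$. Hence $\tilde E\log(1/\pi_i)\le\log(1/p)$, and $\tilde P(\pi_i<\zeta)\le\zeta/p$ for $\zeta>0$. The first inequality bounds the relative entropy of $\tilde P$ with respect to $P$ by $(2T+1)\log(1/p)$.

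The pair $(X^{i-1},X^i)$ has density at most $1/(p\pi_i)$ with respect to its original law. So
$$\tilde P\big(\varrho(R_{i-1},R_i)>\Delta\big)\le\inf_{\zeta>0}\big(\zeta/p+q/(p\zeta)\big)=2q^{1/2}/p,$$
and therefore $\tilde P(\mathcal B)\ge\frac12$. By (4.3) the relative entropy is at least $d/2-\log2$. Comparing the two bounds gives $p\le2e^{-d/(4T+2)}$. □
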